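\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title{An elementary analysis of the Nystr\"om++ algorithm for trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is Nystr\"om++, a single pass algorithm that
estimates the trace of a symmetric positive semidefinite matrix from its
products with Gaussian vectors. Persson, Cortinovis and Kressner proved that
$O\big(\varepsilon^{-1}\sqrt{\log(\delta^{-1})}+\log(\delta^{-1})\big)$
products suffice for relative error $\varepsilon$ and failure probability
$\delta$. Their proof rests on a structural bound for the Nystr\"om error,
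Gaussian concentration of measure, and tail bounds for pseudoinverses of
Gaussian matrices. We give a short proof that needs none of these. While the
Nystr\"om residual has a large Frobenius norm, each new vector is likely to
remove a sizeable part of its trace, and only a limited amount of trace is
available. The argument uses Markov's inequality and one Gaussian integral,
and it yields small explicit constants.
\end{abstract}

\section{Introduction}

Suppose that a symmetric positive semidefinite (SPSD) matrix
$\bm{A}\in\mathbb{R}^{n\times n}$ can be accessed only by multiplying it with
vectors, and that we wish to approximate $\tr(\bm{A})$. This is the usual
situation when $\bm{A}$ is a matrix function. The classical tool is the
stochastic trace estimator of Girard and Hutchinson~\cite{girard,hutchinson},
\begin{equation}\label{eq:hutchinson}
  \tr_k(\bm{A}) := \frac1k\sum_{j=1}^k \bm{\phi}_j^T\bm{A}\bm{\phi}_j ,
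\end{equation}
where we take $\bm{\phi}_1,\ldots,\bm{\phi}_k$ to be independent standard
Gaussian vectors. Its error is of order $\|\bm{A}\|_F/\sqrt{k}$, so a relative
error $\varepsilon$ can cost on the order of $\varepsilon^{-2}$ products.

The Hutch++ algorithm~\cite{hpp} lowers the cost to $O(\varepsilon^{-1})$. It
computes the trace of a low-rank approximation exactly and
applies~\eqref{eq:hutchinson} to the residual alone. Nystr\"om++~\cite{pck},
shown in Algorithm~\ref{alg:npp}, does this in one pass over $\bm{A}$ by means
of the Nystr\"om approximation
\begin{equation}\label{eq:nystrom}
  \widehat{\bm{A}} := \bm{A}\bm{\Omega}(\bm{\Omega}^T\bm{A}\bm{\Omega})^\dagger
  \bm{\Omega}^T\bm{A},\qquad \bm{\Omega}\in\mathbb{R}^{n\times k}.
\end{equation}

\begin{algorithm}[H]
\caption{Nystr\"om++ \cite{pck}}\label{alg:npp}
\textbf{input:} SPSD $\bm{A}\in\mathbb{R}^{n\times n}$. A budget of $m=2k$
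matrix-vector products.\\
\textbf{output:} An estimate $\tr_m^{\mathsf{n++}}(\bm{A})$ of $\tr(\bm{A})$.
\begin{algorithmic}[1]
\State Draw independent standard Gaussian matrices
  $\bm{\Omega},\bm{\Phi}\in\mathbb{R}^{n\times k}$.
\State Form $\bm{A}\bm{\Omega}$ and $\bm{A}\bm{\Phi}$. The first product
  determines $\widehat{\bm{A}}$ in~\eqref{eq:nystrom}.
\State \textbf{return} $\tr_m^{\mathsf{n++}}(\bm{A})=\tr(\widehat{\bm{A}})
  +\frac1k\tr\big(\bm{\Phi}^T(\bm{A}-\widehat{\bm{A}})\bm{\Phi}\big)$
\end{algorithmic}
\end{algorithm}

The main theorem of Persson, Cortinovis and Kressner~\cite[Theorem 3.4]{pck}
states that, for $\delta\in(0,1/2)$, a budget of
$m=O\big(\varepsilon^{-1}\sqrt{\log(\delta^{-1})}+\log(\delta^{-1})\big)$
guarantees
\begin{equation}\label{eq:goal}
  \mathbb{P}\big(|\tr_m^{\mathsf{n++}}(\bm{A})-\tr(\bm{A})|
  \le\varepsilon\tr(\bm{A})\big)\ge 1-\delta .
\end{equation}
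The difficulty is to show that, for some constants $c,C>0$,
\begin{equation}\label{eq:core}
  \mathbb{P}\Big(\|\bm{A}-\widehat{\bm{A}}\|_F>\frac{C}{\sqrt{k}}\tr(\bm{A})\Big)
  \le Ce^{-ck}.
\end{equation}
In~\cite{pck} the spectrum of $\bm{A}$ is split into a dominant part and a
tail $\bm{\Lambda}_2$, which splits $\bm{\Omega}$ into two Gaussian blocks
$\bm{\Psi}_1,\bm{\Psi}_2$. A structural bound of Gittens and
Mahoney~\cite{gm} then reduces~\eqref{eq:core} to estimating two norms of
$\bm{\Lambda}_2^{1/2}\bm{\Psi}_2\bm{\Psi}_1^\dagger$. Those estimates go back
to~\cite[Section 10]{hmt}. They require the Chevet--Gordon inequality,
concentration for Lipschitz functions of Gaussian matrices, and tail bounds
for $\|\bm{\Psi}_1^\dagger\|_2$ and $\|\bm{\Psi}_1^\dagger\|_F$.

The shortest alternatives that we know of have the same structure. One can
deduce~\eqref{eq:core} from~\cite[Theorem 2.6]{pbk}, which starts from a neater
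structural bound but still needs concentration and the pseudoinverse
estimates. One can also combine
$\|\bm{A}-\widehat{\bm{A}}\|_F^2\le\|\bm{A}-\widehat{\bm{A}}\|_2\tr(\bm{A})$
with the spectral norm bound~\cite[Theorem 10.8]{hmt} for $\bm{A}^{1/2}$, whose
proof uses all the probabilistic tools just listed. Other recent analyses have
different aims. They give variance bounds for related
estimators~\cite{xtrace}, or treat Nystr\"om++ with structured vectors, at a
fixed failure probability~\cite[Corollary 5.11]{cemt} or under a condition on
the spectrum~\cite{bko}.

\subsection{Contributions}

We prove~\eqref{eq:core}, and with it the theorem, from first principles. The
spectrum is not split and no result from random matrix theory is used.
Instead, we reveal the columns of $\bm{\Omega}$ one at a time. If
$\tr(\bm{A})=1$ and the current residual is $\bm{R}$, then the next column is
unlikely to reduce $\tr(\bm{R})$ by much less than $\|\bm{R}\|_F^2$. The $k$
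reductions sum to at most $1$ and $\|\bm{R}\|_F$ never increases, which forces
$\|\bm{R}\|_F^2=O(1/k)$ at the end.

The constants improve as well. For $k$ columns, \cite[Lemma 3.2]{pck} bounds
the Nystr\"om error by $542\sqrt2\,\tr(\bm{A})/\sqrt{k}$ with failure
probability $6e^{-k/2}$. Lemma~\ref{lemma:nystrom} below gives
$7\tr(\bm{A})/\sqrt{k}$ with failure probability $e^{-k/2}$.

Several ingredients are borrowed. Tracking the trace of the residual through
rank-one updates is the approach of Chen, Epperly, Tropp and
Webber~\cite{rpchol} to randomly pivoted Cholesky; see
also~\cite{steinerberger}, and~\cite{epperly} for high-probability bounds.
That algorithm samples coordinate vectors adaptively, so that the expected
reduction is exactly $\|\bm{R}\|_F^2/\tr(\bm{R})$. Our observation,
Lemma~\ref{lemma:step}, is that a Gaussian vector achieves a reduction of this
order without any knowledge of $\bm{R}$. The passage from a small-ball
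estimate to a product of Laplace transforms is the tensorization device
of~\cite[Lemma 2.2]{rv}. Lemma~\ref{lemma:hutchinson} is standard, and the two
phases of the algorithm are combined as in~\cite{hpp,pck}. None of the results
cited so far is assumed in what follows.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
the Frobenius norm, and $\bm{B}^\dagger$ for the pseudoinverse of $\bm{B}$. The
relation $\bm{B}\succeq\bm{C}$ means that $\bm{B}-\bm{C}$ is SPSD. A vector or
matrix is \emph{standard Gaussian} if its entries are independent $N(0,1)$
variables. For $g\sim N(0,1)$ and $\mu<1$ one has
$\mathbb{E}e^{\mu g^2/2}=(1-\mu)^{-1/2}$. By rotation invariance, a standard
Gaussian vector $\bm{\omega}$ therefore satisfies
\begin{equation}\label{eq:gauss}
  \mathbb{E}\exp\big(\tfrac12\bm{\omega}^T\bm{M}\bm{\omega}\big)
  =\det(\bm{I}-\bm{M})^{-1/2}
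\end{equation}
for every symmetric $\bm{M}$ whose eigenvalues are smaller than $1$.

\section{Nystr\"om++}

We treat the two phases of Algorithm~\ref{alg:npp} separately. Both are
controlled by~\eqref{eq:gauss}.

\subsection{Analysis of trace estimation}

For the estimator~\eqref{eq:hutchinson} we need the usual Chernoff bound;
compare~\cite[Theorem 1]{ck} and~\cite[Lemma 2.1]{pck}. We include the proof to
keep the paper self-contained.

\begin{lemma}\label{lemma:hutchinson}
Let $\bm{B}\in\mathbb{R}^{n\times n}$ be symmetric, $L>0$ and $k\ge 8L$. Then
\[
  \mathbb{P}\Big(|\tr_k(\bm{B})-\tr(\bm{B})|>\sqrt{8L/k}\,\|\bm{B}\|_F\Big)
  \le 2e^{-L}.
\]
\end{lemma}

\begin{proof}
We may assume $\|\bm{B}\|_F=1$, so that the eigenvalues of $\bm{B}$ satisfy
$\sum_i\lambda_i^2=1$. Put $t=\sqrt{2L/k}\le1/2$. Since $-\log(1-x)\le x+x^2$
for $|x|\le1/2$, identity~\eqref{eq:gauss} gives
\[
  \mathbb{E}\exp\Big(\frac t2\big(\bm{\phi}_j^T\bm{B}\bm{\phi}_j-\tr(\bm{B})\big)\Big)
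  =\prod_{i=1}^n\frac{e^{-t\lambda_i/2}}{\sqrt{1-t\lambda_i}}\le e^{t^2/2}.
\]
By independence and Markov's inequality,
$\mathbb{P}(\tr_k(\bm{B})-\tr(\bm{B})>2t)\le e^{kt^2/2-kt^2}=e^{-L}$. The same
bound holds for $-\bm{B}$.
\end{proof}

\subsection{Analysis of Nystr\"om++}

Our version of~\eqref{eq:core} reads as follows.

\begin{lemma}\label{lemma:nystrom}
Let $\bm{A}\in\mathbb{R}^{n\times n}$ be SPSD and let
$\bm{\Omega}\in\mathbb{R}^{n\times k}$ be standard Gaussian, $k\ge1$. For every
$u>0$, the approximation~\eqref{eq:nystrom} satisfies
\[
  \mathbb{P}\Big(\|\bm{A}-\widehat{\bm{A}}\|_F>\frac{u}{\sqrt k}\tr(\bm{A})\Big)
  \le\Big(\frac{\sqrt{2\pi e}}{u}\Big)^k .
\]
\end{lemma}

\noindent We obtain it by iterating an estimate for a single vector. The
quantity $d$ below is the trace of the rank-one Nystr\"om approximation of
$\bm{B}$.

\begin{lemma}\label{lemma:step}
Let $\bm{B}\neq\bm{0}$ be SPSD with $\tr(\bm{B})\le1$, let $\bm{\omega}$ be a
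standard Gaussian vector, and set
$d=\|\bm{B}\bm{\omega}\|_2^2/(\bm{\omega}^T\bm{B}\bm{\omega})$. For every $t>0$,
\[
  \mathbb{E}e^{-td}\le\frac{\sqrt{\pi/t}}{\|\bm{B}\|_F}.
\]
\end{lemma}

\begin{proof}
The denominator of $d$ is positive almost surely. Hence, for $s>0$, the event
$d\le s$ is the event $\bm{\omega}^T\bm{M}\bm{\omega}\ge0$, where
$\bm{M}=\frac12\bm{B}-\frac1{2s}\bm{B}^2$ has eigenvalues at most $1/2$. In
terms of the eigenvalues $\lambda_i\in[0,1]$ of $\bm{B}$,
\[
  \det(\bm{I}-\bm{M})
  =\prod_{i}\Big(1-\frac{\lambda_i}{2}+\frac{\lambda_i^2}{2s}\Big)
  \ge\prod_{i}\Big(1-\frac{\lambda_i}{2}\Big)
     \prod_{i}\Big(1+\frac{\lambda_i^2}{2s}\Big)
  \ge\frac12\cdot\frac{\|\bm{B}\|_F^2}{2s}.
\]
The last step uses $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$ and
$\prod_i(1+y_i)\ge\sum_iy_i$ for $y_i\ge0$. Markov's inequality
and~\eqref{eq:gauss} now give
\[
  \mathbb{P}(d\le s)\le\mathbb{E}\exp\big(\tfrac12\bm{\omega}^T\bm{M}\bm{\omega}\big)
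  \le\frac{2\sqrt s}{\|\bm{B}\|_F}.
\]
Therefore
\[
  \mathbb{E}e^{-td}=\int_0^\infty e^{-x}\,\mathbb{P}(d\le x/t)\,\mathrm{d}x
  \le\frac{2}{\sqrt t\,\|\bm{B}\|_F}\int_0^\infty\sqrt x\,e^{-x}\,\mathrm{d}x
  =\frac{\sqrt{\pi/t}}{\|\bm{B}\|_F}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:nystrom}]
The case $\bm{A}=\bm{0}$ is trivial, so we rescale to $\tr(\bm{A})=1$. Let
$\bm{\omega}_1,\ldots,\bm{\omega}_k$ be the columns of $\bm{\Omega}$. For
$0\le j\le k$, let $\bm{P}_j$ be the orthogonal projector onto the span of
$\bm{A}^{1/2}\bm{\omega}_1,\ldots,\bm{A}^{1/2}\bm{\omega}_j$, and put
$\bm{R}_j=\bm{A}^{1/2}(\bm{I}-\bm{P}_j)\bm{A}^{1/2}$. The spans are nested and
$\bm{P}_k=\bm{A}^{1/2}\bm{\Omega}(\bm{\Omega}^T\bm{A}\bm{\Omega})^\dagger
\bm{\Omega}^T\bm{A}^{1/2}$, so
\[
  \bm{A}=\bm{R}_0\succeq\bm{R}_1\succeq\cdots\succeq\bm{R}_k
  =\bm{A}-\widehat{\bm{A}}\succeq\bm{0}.
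\]
By monotonicity of eigenvalues, $0\le\tr(\bm{R}_j)\le1$ and $\|\bm{R}_j\|_F$
is non-increasing in $j$.

The Gram--Schmidt vector
$\bm{v}=(\bm{I}-\bm{P}_{j-1})\bm{A}^{1/2}\bm{\omega}_j$ satisfies
$\bm{A}^{1/2}\bm{v}=\bm{R}_{j-1}\bm{\omega}_j$ and
$\|\bm{v}\|_2^2=\bm{\omega}_j^T\bm{R}_{j-1}\bm{\omega}_j$. If
$\bm{R}_{j-1}\ne\bm{0}$, then $\bm{v}\ne\bm{0}$ almost surely, because
$\bm{\omega}_j$ is independent of $\bm{R}_{j-1}$. In this case
$\bm{P}_j=\bm{P}_{j-1}+\bm{v}\bm{v}^T/\|\bm{v}\|_2^2$, and thus
\begin{equation}\label{eq:drop}
  d_j:=\tr(\bm{R}_{j-1})-\tr(\bm{R}_j)
  =\frac{\|\bm{R}_{j-1}\bm{\omega}_j\|_2^2}{\bm{\omega}_j^T\bm{R}_{j-1}\bm{\omega}_j}.
\end{equation}

Now define
\[
  Z_j=\begin{cases}
    \exp\big(\frac k2\tr(\bm{R}_j)\big) & \text{if }\|\bm{R}_j\|_F>u/\sqrt k,\\
    0 & \text{otherwise,}
  \end{cases}
\]
and condition on $\bm{\omega}_1,\ldots,\bm{\omega}_{j-1}$. If $Z_{j-1}=0$, then
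$Z_j=0$, since the Frobenius norm does not increase. Otherwise
$\|\bm{R}_{j-1}\|_F>u/\sqrt k$ and $Z_j\le Z_{j-1}e^{-kd_j/2}$, and
by~\eqref{eq:drop} we can apply Lemma~\ref{lemma:step} with
$\bm{B}=\bm{R}_{j-1}$ and $t=k/2$. In both cases
\[
  \mathbb{E}[Z_j\mid\bm{\omega}_1,\ldots,\bm{\omega}_{j-1}]
  \le\frac{\sqrt{2\pi}}{u}\,Z_{j-1}.
\]
Since $Z_0\le e^{k/2}$, and $Z_k\ge1$ whenever $\|\bm{R}_k\|_F>u/\sqrt k$, we
conclude that
\[
  \mathbb{P}\big(\|\bm{R}_k\|_F>u/\sqrt k\big)\le\mathbb{E}Z_k
  \le\Big(\frac{\sqrt{2\pi}}{u}\Big)^ke^{k/2}. \qedhere
\]
\end{proof}

Putting the two phases together yields \cite[Theorem 3.4]{pck} with explicit
constants.

\begin{theorem}\label{theorem:npp}
Let $\bm{A}\in\mathbb{R}^{n\times n}$ be SPSD, $\varepsilon>0$ and
$\delta\in(0,1)$. If $m$ is even and
\begin{equation}\label{eq:budget}
  m\ge\max\Big\{30\,\varepsilon^{-1}\sqrt{\log(3/\delta)},\;16\log(3/\delta)\Big\},
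\end{equation}
then, with probability at least $1-\delta$, Algorithm~\ref{alg:npp} returns an
estimate with
\[
  |\tr_m^{\mathsf{n++}}(\bm{A})-\tr(\bm{A})|\le\varepsilon\tr(\bm{A}).
\]
In particular,
$m=O\big(\varepsilon^{-1}\sqrt{\log(\delta^{-1})}+\log(\delta^{-1})\big)$
suffices for $\delta\in(0,1/2)$.
\end{theorem}

\begin{proof}
Put $L=\log(3/\delta)$, $k=m/2\ge8L$ and $\bm{R}=\bm{A}-\widehat{\bm{A}}$. We
use Lemma~\ref{lemma:nystrom} with $u=5$. Since
$\sqrt{2\pi e}/5<7/8<e^{-1/8}$, the bound
$\|\bm{R}\|_F\le5\tr(\bm{A})/\sqrt k$ fails with probability at most
$e^{-k/8}\le e^{-L}$. Since $\bm{\Phi}$ is independent of $\bm{\Omega}$,
Lemma~\ref{lemma:hutchinson} applies to $\bm{R}$ conditionally on
$\bm{\Omega}$. Hence, outside an event of probability at most $3e^{-L}=\delta$,
\[
  |\tr_m^{\mathsf{n++}}(\bm{A})-\tr(\bm{A})|
  =|\tr_k(\bm{R})-\tr(\bm{R})|
  \le\sqrt{\frac{8L}{k}}\cdot\frac{5\tr(\bm{A})}{\sqrt k}
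  \le\frac{30\sqrt L}{m}\tr(\bm{A})\le\varepsilon\tr(\bm{A}).
\]
For the last claim, note that $L\le3\log(\delta^{-1})$ when $\delta<1/2$.
\end{proof}

\begin{remark}
The proof also covers Hutch++ with Gaussian vectors. That algorithm uses
$m=3k$ products and applies $\tr_k$ to $\bm{\Pi}\bm{A}\bm{\Pi}$, where
$\bm{\Pi}$ is the orthogonal projector onto
$\operatorname{range}(\bm{A}\bm{\Omega})^\perp$. From
$\bm{\Pi}\widehat{\bm{A}}=\bm{0}$ we get
$\|\bm{\Pi}\bm{A}\bm{\Pi}\|_F\le\|\bm{A}-\widehat{\bm{A}}\|_F$. So
Theorem~\ref{theorem:npp} holds for Hutch++, with $45$ and $24$ in place of
$30$ and $16$ in~\eqref{eq:budget}.
\end{remark}

\section{Conclusion}

The guarantee~\eqref{eq:goal} for Nystr\"om++, with its full dependence on
$\varepsilon$ and $\delta$, follows from Gram--Schmidt orthogonalization,
Markov's inequality and the integral~\eqref{eq:gauss}. The saving comes from
comparing the Nystr\"om error directly with $\tr(\bm{A})$, which is all that
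the theorem requires. Bounds that improve with the eigenvalue decay of
$\bm{A}$ are a separate question, for which we refer to~\cite{gm,hmt,pbk}.

\end{document}
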